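# The vanishing step limit of the simultaneous Bregman projection method for split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Li and Tan introduced a simultaneous Bregman projection scheme for split equality problems in $p$-uniformly convex and uniformly smooth Banach spaces, $p\ge2$. We ask whether the solution found with a constant step $\gamma$ has a limit as $\gamma\to0$. Suppose that the two spaces carrying the unknowns have dimension at least three. Then the limit exists for all consistent problems, residual spaces and initial points if and only if $p=2$ and both spaces are Hilbert spaces. In every other case we construct a four-dimensional residual space and a counterexample whose only constraint is a half-space. For each $p>2$ we also give a split feasibility problem in $\ell_p^4$ whose solution set is a segment, every point of which is reached from one fixed initial point with arbitrarily small steps. As $\gamma\to0$ in this example, the residuals alternate infinitely often between linear convergence and failure of $s$-summability for all $s<p$.

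**Keywords:** Split equality problem, Bregman projection, step size, solution selection, counterexample.

**MSC:** 47J25, 47H09, 46C15, 90C25.

## 1. Introduction

The split equality problem of Moudafi [10] asks for
$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By.\tag{1.1}$$
Here $C\subset E_1$ and $Q\subset E_2$ are closed convex sets, and $A:E_1\to E_3$, $B:E_2\to E_3$ are bounded linear operators. We assume that the solution set $\Omega$ is nonempty. Moudafi and Al-Shemas [11] gave a simultaneous method in Hilbert spaces. Che, Li and Tan [3] extended it to $p$-uniformly convex and uniformly smooth spaces, allowing additional fixed point constraints. With identity fixed point mappings and a constant step, their scheme is
$$\begin{cases}x_{n+1}=\Pi_CJ^*\big(Jx_n-\gamma A^*J(Ax_n-By_n)\big),\\ y_{n+1}=\Pi_QJ^*\big(Jy_n+\gamma B^*J(Ax_n-By_n)\big).\end{cases}\tag{1.2}$$
Their Theorem 3.1 asserts weak convergence to an unspecified solution. Its proof uses weak-to-weak continuity of the duality mappings, which our examples will not need. For a fixed initial point, we denote the limit by $S(\gamma)$. In [3, Example 5.2] the authors also observe a slightly smaller iteration count for a step near zero, and propose this for further study.

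Can the limit be identified independently of the step, at least as $\gamma\to0$? How much can a smaller step change the speed?

For unconstrained linear equations, Bregman methods of this kind select the Bregman projection of the initial point onto the solution set, whatever the admissible step [7, 13]. In Hilbert spaces, comparison estimates for gradient flows control the dependence on the step, see [12]. Outside Hilbert geometry the formal limit of (1.2) is a doubly nonlinear evolution equation, and equations of that general type can have several solutions [6]. That fact alone says neither which norms allow this nor what a discrete scheme eventually selects. The counterexamples for Bregman methods in [2, 9] and the convergence results in [4] concern a single orbit. In our examples the orbit converges in norm for every small step, and it is the dependence on the step that fails.

We prove two results, which to our knowledge are new.

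* If $\dim E_1,\dim E_2\ge3$, then $\lim_{\gamma\to0}S(\gamma)$ exists for all choices of $E_3$, of the data and of the initial point exactly when $p=2$ and $E_1,E_2$ are Hilbert spaces (Theorem 3.1). For $p>2$ it can therefore fail even in two Euclidean spaces. The norm of $E_3$ is part of the construction.
* For $p>2$, $E_1=\ell_p^4$ and $E_2=E_3=\mathbb R$, the map $S$ can send every sufficiently short interval $(0,\varepsilon)$ onto the whole of a nontrivial solution set. In the same example, decreasing the step changes the iteration count infinitely often from nearly the worst possible order to logarithmic order (Theorem 4.1).

So the conclusion "converges to a solution" cannot be sharpened by a selection rule independent of the step. The second result shows how large the small-step effect can be under the hypotheses of [3]. It is not an explanation of their particular Hilbert space experiment.

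Three known ideas enter the construction. One is moving along a sphere by many small steps, as in Hundal's example [8]. Another is that symmetry of a Bregman distance forces a quadratic kernel, see [1]. The third is the selection of different solutions of a non-Lipschitz equation by different Euler steps, as in [5, Chapter 1].

Section 2 builds two trajectories that branch from the origin and shows how the step chooses between them. Section 3 proves the characterization, and Section 4 treats the split feasibility problem in $\ell_p^4$.

## 2. Preliminaries

Throughout, $1<q\le2\le p$ and $1/p+1/q=1$. The spaces $E_i$ are real, $p$-uniformly convex and uniformly smooth. In each of them $J$ is the derivative of $\|\cdot\|^p/p$, $J^*=J^{-1}$, and
$$\Delta_p(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p .$$
By [14, 15] there are constants $\tau>0$ and $C_q\ge1$ such that
$$\tau\|x-y\|^p\le\Delta_p(x,y)\le\langle Jx-Jy,x-y\rangle,\tag{2.1}$$
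$$\|\xi-\eta\|^q\le\|\xi\|^q-q\langle\eta,J^*\xi\rangle+C_q\|\eta\|^q\qquad(\xi,\eta\in E_i^*).\tag{2.2}$$
In particular, $J^*$ is Hölder continuous with exponent $q-1=1/(p-1)$. The Bregman projection $\Pi_Cx$ is the unique $x'\in C$ such that $Jx-Jx'$ is normal to $C$ at $x'$. Put
$$\gamma_0=\Big(\frac{q}{2C_q(\|A\|^q+\|B\|^q)}\Big)^{1/(q-1)},\qquad w_n=(x_n,y_n),\qquad L(x,y)=Ax-By,$$
and give $E_1\times E_2$ the $\ell_p$-sum norm.

**Lemma 2.1.** *For $0<\gamma\le\gamma_0$ and $w\in\Omega$,*
$$\Delta_p(w_{n+1},w)\le\Delta_p(w_n,w)-\tfrac\gamma2\|Lw_n\|^p.\tag{2.3}$$
*If $p=2$ and $E_1,E_2$ are Hilbert spaces, then $w_n$ converges weakly to a solution. If the $Jw_n$ lie in a finite-dimensional subspace, then $w_n$ converges in norm to a solution. If $E_1,E_2$ are finite-dimensional, then $S$ is continuous on $(0,\gamma_0]$.*

*Proof.* Inequality (2.3) follows from [3, (3.6)], whose derivation uses no weak continuity. It shows that the orbit is bounded and that its weak cluster points lie in $\Omega$. Opial's lemma gives the Hilbert space assertion. If the $Jw_n$ lie in a finite-dimensional subspace, there is a norm cluster point, and (2.1) and (2.3) give convergence to it. Finally, in finite dimensions $w_n=w_n(\gamma)$ is continuous in $\gamma$, and
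$$\Delta_p(S(\gamma),S(\gamma'))\le\Delta_p(w_n(\gamma),S(\gamma')).$$
Let $\gamma\to\gamma'$ and then $n\to\infty$. ∎

For the rest of this section, $V$ is a smooth, strictly convex normed plane, $Z=V^*$, and $J_V:V\to Z$ is the derivative of $\|\cdot\|^q/q$.

**Definition 2.2.** A *move* from $(\xi,\eta)\in V^2$ to $(\xi',\eta')$ is a $C^\infty$ convex function $g$ on $Z$, with $g(0)=0$ and bounded gradient, such that $-\nabla g=\xi'-\xi$ near $J_V([\xi,\xi'])$ and $-\nabla g=\eta'-\eta$ near $J_V([\eta,\eta'])$. A *word* is a finite chain of moves.

If $g$ is a move and $r>0$, then $r^qg(r^{1-q}\,\cdot)$ is a move between the pairs multiplied by $r$.

**Lemma 2.3.** *Suppose that $J_V$ is not linear, and let $\|\zeta\|=1$. There are $\lambda>1$, a word $\mathcal W_0$ from $(\zeta,0)$ to $(\lambda\zeta,0)$, and a word $\mathcal W_1$ from $(\zeta,0)$ to $(0,\lambda\zeta)$.*

*Proof.* A common translation of the two points is a move, with $g$ linear. Put
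$$D_\eta(\xi)=\tfrac1q\big(\|\xi\|^q-\|\eta\|^q\big)-\langle\xi-\eta,J_V\eta\rangle .$$
We claim that there is a word from $(\xi,\eta)$ to $(\xi',\eta)$ whenever $0<D_\eta(\xi')<D_\eta(\xi)$.

The function $D_\eta$ is $C^1$ and coercive, with positive derivative along rays from $\eta$. Hence the polar angle about $\eta$ and the value of $D_\eta$ are $C^1$ coordinates on $V\setminus\{\eta\}$. So $\xi$ is joined to $\xi'$ by a $C^1$ path along which $D_\eta$ has strictly negative derivative. Each edge $[\xi^-,\xi^+]$ of a sufficiently fine inscribed polygon then satisfies $\langle d,\nabla D_\eta(\xi^+)\rangle<0$, where $d=\xi^+-\xi^-$. We can therefore choose
$$\langle d,J_V\xi^+\rangle<c_1<c_2<\langle d,J_V\eta\rangle .$$
Take a smooth convex $\phi$ with $\phi(0)=0$, $\phi'=-1$ on $(-\infty,c_1]$ and $\phi'=0$ on $[c_2,\infty)$. By monotonicity of $J_V$, the function $\phi(\langle d,\cdot\rangle)$ is a move from $(\xi^-,\eta)$ to $(\xi^+,\eta)$. This proves the claim, which of course also holds with the two components interchanged.

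Next consider
$$D_\eta(\eta+\omega)-D_\eta(\eta-\omega)=\tfrac1q\big(\|\eta+\omega\|^q-\|\eta-\omega\|^q\big)-2\langle\omega,J_V\eta\rangle .$$
If this vanished identically, then $\langle\omega,J_V\eta\rangle$ would be symmetric in $\eta,\omega$, and $J_V$ would be linear. The expression is odd in $\omega$, so it is positive somewhere. Thus $D_\eta(\eta-\vartheta\omega)<D_\eta(\eta+\omega)$ for some $\eta,\omega$ and $\vartheta>1$. Rescale $\eta,\omega$ and choose $\lambda$ so that $\|\omega\|<1<\lambda<\vartheta\|\omega\|$. Translations and the claim give
$$(\zeta,0)\to(\omega,0)\to(\eta+\omega,\eta)\to(\eta-\vartheta\omega,\eta).$$
We continue through $(-\vartheta\omega,0)$ to $(\lambda\zeta,0)$, or through $(0,\vartheta\omega)$ to $(0,\lambda\zeta)$. ∎

We now place infinitely many rescaled words in a short time interval. Pad the two words with zero translations so that both have $M\ge2$ moves. Fix $v\in V$ and a Euclidean norm $|\cdot|$ on $Z$ with closed unit disc $\mathbb D$. Fix also a *clock*, meaning a strictly increasing function $\kappa$ on some interval $[0,\theta_0]$ such that, for some $K\ge1$,
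$$\kappa(0)=0,\qquad\kappa(\theta)\ge\theta/K,\qquad|\kappa(\theta)-\kappa(\theta')|\le K|\theta-\theta'|^{q-1}.\tag{2.4}$$

*Windows.* Choose positive multiples $i_k$ of $M$ with $i_{k+1}\ge i_k^{5p}$. Define
$$\ell_i=i^{-2}i_k^{-5p}\quad(i_k<i\le i_{k+1}),\qquad a_i=\sum_{j\ge i}\ell_j,\qquad I_i=[a_{i+1},a_i),$$
$$r_i=\lambda^{-\lceil i/M\rceil},\qquad\Gamma_k=[\,i_k^{-4p},\,i_k^{-3p}\,].$$
The $\ell_i$ decrease, and
$$\ell_i\ge i^{-5p-2},\qquad\ell_{i_k}\ge i_k^{-3},\qquad a_{i_k+1}\le i_k^{-5p}\qquad(k\ge2).\tag{2.5}$$
Let $k_0$ be a large even integer, and put $i_*=i_{k_0}$, $a=a_{i_*}$ and $r=r_{i_*}$. The windows $I_i$, $i\ge i_*$, partition $(0,a)$. They are traversed in order of decreasing $i$. Put $r(t)=r_i$ on $I_i$, $r(0)=0$, and $r(t)=r$ for $t\ge a$.

From now on, $o(1)$ refers to $k_0\to\infty$, uniformly in $k>k_0$ and $\gamma\in\Gamma_k$. In this section, $O(\cdot)$ has constants independent of $k_0,k,\gamma,i$.

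*Moves.* For $j>i_*/M$, the windows with $M(j-1)<i\le Mj$ carry the moves of one word scaled by $\lambda^{-j}$. The word is $\mathcal W_1$ if $Mj$ is one of the $i_k$, and $\mathcal W_0$ otherwise. It takes the set $\{0,\lambda^{-j}\zeta\}$ to $\{0,\lambda^{1-j}\zeta\}$, the initially nonzero point serving as first component. The last window $I_{i_*}$ carries the translation by $rv$. Write $g_i$ for the scaled move in $I_i$.

*Tracks.* Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[\frac14,\frac34]$ and equal to $1$ on $[\frac13,\frac23]$. Put
$$\chi_i(t)=\chi\Big(\frac{t-a_{i+1}}{\ell_i}\Big),\qquad H_i=\int\chi_i(\kappa(\theta))^2\,d\theta\ \ge\Big(\frac{\ell_i}{3K}\Big)^{p-1}.$$
The moves carry two points along polygonal paths. We parametrize these as *tracks* $X^0(\theta)$ and $X^1(\theta)$: a displacement $d_i$ in window $I_i$ is performed with velocity $d_i\chi_i(\kappa(\theta))^2/H_i$. Label the tracks so that
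$$X^0\text{ ends at }rv,\qquad X^1\text{ ends at }r(\zeta+v).$$
Each $\mathcal W_1$ changes which track is at zero, and $k_0$ is even. Hence, in the first quarter of $I_{i_k}$, the track at zero is $X^0$ for even $k$ and $X^1$ for odd $k$.

*The potential.* Define
$$G(z,t)=\sum_{i\ge i_*}\sqrt{r_i}\,\chi_i(t)^2e^{\phi_i(z)},\qquad\phi_i=\frac{g_i}{\sqrt{r_i}\,H_i}.$$
On $\mathbb D$, both $g_i$ and $\nabla g_i$ are $O(r_i)$. The $r_i$ decay exponentially, whereas $1/\ell_i$ and $1/H_i$ grow at most polynomially. Hence $G$ is $C^1$, and smooth off $t=0$. It is nonnegative and vanishes, together with its gradient, for $t\notin(0,a)$. Moreover $\phi_i=o(1)$ on $\mathbb D$, uniformly in $i\ge i_*$.

By convexity of $\phi_i$, the second derivative of $\chi_i^2e^{\phi_i}$ in a direction $(\dot z,\dot t)$ is at least
$$e^{\phi_i}\Big[\big(\chi_i\langle\nabla\phi_i,\dot z\rangle+2\chi_i'\dot t\big)^2+2\big(\chi_i\chi_i''-\chi_i'^2\big)\dot t^2\Big].$$
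Consequently, on $\mathbb D\times\mathbb R$,
$$|G|+|\nabla G|=o(1),\qquad G''[(\dot z,\dot t),(\dot z,\dot t)]\ge-o(1)\,\dot t^2\quad(t\ne0).\tag{2.6}$$
Finally, (2.4) and (2.5) show that, for large $k_0$, $k>k_0$ and $\gamma\in\Gamma_k$,
$$\gamma/K\le\theta\le K\gamma\quad\Longrightarrow\quad a_{i_k+1}<\kappa(\theta)<\ell_{i_k}/4.\tag{2.7}$$
So a first step of size comparable to $\gamma$ jumps over all earlier windows and lands in the first quarter of $I_{i_k}$, where $G=0$. This selects the track.

**Lemma 2.4.** *For every $\nu>0$ there is $\delta>0$ such that the following holds for all sufficiently large even $k_0$, all $k>k_0$ and all $\gamma\in\Gamma_k$. Let $0=\theta_1<\dots<\theta_N$ and $t_n=\kappa(\theta_n)$ satisfy*
$$\theta_2\ge\gamma/K,\qquad\theta_{n+1}-\theta_n\le K\gamma,\qquad t_{N-1}<a\le t_N.$$
*Let $\xi_1=0$ and, for $n<N$,*
$$\xi_{n+1}=\xi_n-(\theta_{n+1}-\theta_n)\big(\sigma_n\nabla_zG(\hat z_n,t_m)+e_n\big),$$
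*where $m\in\{n,n+1\}$, $|\sigma_n-1|\le\delta$, $\hat z_n\in\mathbb D$, and*
$$\|\hat z_n-J_V\xi_m\|\le\delta\big(\|\xi_m\|^{q-1}+r(t_m)^{q-1}\big),\qquad\|e_n\|\le K\big(\|\xi_n\|+r(t_n)\big).$$
*Then, with $X=X^0$ for even $k$ and $X=X^1$ for odd $k$,*
$$\|\xi_n-X(\theta_n)\|\le\nu\,r(t_n)\qquad(2\le n\le N).\tag{2.8}$$

*Proof.* Up to scaling there are only finitely many moves. Hence there is $\rho_0>0$ such that $-\nabla g_i=d_i$ within distance $\rho_0r_i^{q-1}$ of $J_V(\Sigma_i)$, where $\Sigma_i$ is the segment traversed by $X$ in window $I_i$. After decreasing $\nu$, we may assume that $J_V$ maps the $2\nu r_i$-neighbourhood of $\Sigma_i$ into the $\frac12\rho_0r_i^{q-1}$-neighbourhood of $J_V(\Sigma_i)$.

By (2.7) and $e_1=0$, we have $\xi_2=0=X(\theta_2)$. Afterwards only windows with $i\le i_k$ are visited. For these, (2.4) and (2.5) give
$$\gamma/H_i=o(1),\qquad t_{n+1}-t_n<\ell_i/4 .$$

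Suppose that (2.8) holds up to $n$. If $t_m$ lies in the support of $\chi_i$, then $t_n,t_{n+1}\in I_i$ and
$$\|\xi_{n+1}-\xi_n\|=O(\gamma r_i/H_i+\gamma r_i)\le\nu r_i .$$
So $\xi_m$ is within $2\nu r_i$ of $\Sigma_i$. For small $\delta$, the point $\hat z_n$ is then within $\rho_0r_i^{q-1}$ of $J_V(\Sigma_i)$. Therefore
$$-\sigma_n\nabla_zG(\hat z_n,t_m)=\big(1+O(\delta)+o(1)\big)\,d_i\,\chi_i(t_m)^2/H_i .$$
If $t_m$ lies in none of the supports, this gradient is zero.

The function $\chi_i^2\circ\kappa$ has the same total variation as $\chi^2$. Its Riemann sum over $[0,\theta_{n+1}]$ therefore differs from its integral by $O(\gamma)=o(1)H_i$. Thus window $I_i$ contributes at most $(O(\delta)+o(1))r_i$ to $\|\xi_{n+1}-X(\theta_{n+1})\|$. The scales of the windows visited so far have sum $O(r(t_{n+1}))$. The terms $e_1,\dots,e_n$ contribute $O(\theta_Nr(t_{n+1}))$, and $\theta_N=o(1)$. The total is at most $\nu r(t_{n+1})$ if $\delta$ is small and $k_0$ is large. ∎

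## 3. The vanishing step limit for the problem (1.1)

Here "Hilbert space" means that the given norm comes from an inner product.

**Theorem 3.1.**

(i) *Let $p=2$ and let $E_1,E_2$ be Hilbert spaces. For every $E_3$, every consistent problem (1.1) and every initial point,*
$$\|S(\gamma)-S(\gamma')\|\le3\|L\|\operatorname{dist}(w_1,\Omega)\sqrt{\gamma+\gamma'}\qquad(0<\gamma,\gamma'\le\gamma_0).$$
*In particular, $S(\gamma)$ converges in norm as $\gamma\to0$.*

(ii) *Let $\dim E_1,\dim E_2\ge3$. Suppose that $p>2$, or that one of $E_1,E_2$ is not a Hilbert space. Then there are a four-dimensional $p$-uniformly convex and uniformly smooth space $E_3$, operators $A,B$ of rank two, sets $C,Q$ with $\Omega\ne\emptyset$, and an initial point with the following properties. One of $C,Q$ is a closed half-space and the other is the whole space. The scheme (1.2) converges in norm for every $\gamma\in(0,\gamma_0]$, but $S(\gamma)$ has no weak limit as $\gamma\to0$.*

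*Proof.* (i) We adapt the usual comparison argument for gradient flows, cf. [12]. Put $f(w)=\frac12\|Lw\|^2$, $R_n=\|Lw_n\|$ and $d=\operatorname{dist}(w_1,\Omega)$. Then $w_{n+1}=P_{C\times Q}(w_n-\gamma\nabla f(w_n))$, and
$$\|\nabla f(w_n)\|\le\|L\|R_n,\qquad\|w_{n+1}-w_n\|\le\gamma\|L\|R_n\ \ (n\ge2),\qquad\sum_n\gamma R_n^2\le d^2 .$$
Let $w(t)$ be the piecewise linear curve with $w((n-2)\gamma)=w_n$. Use tildes for the orbit with step $\gamma'$. Suppose that at time $t$ the two curves are inside their $n$-th and $m$-th steps. The variational inequality for the projection gives
$$\begin{aligned}\langle w',w-\tilde w\rangle&\le\langle w',w_{n+1}-\tilde w\rangle\le\langle\nabla f(w_n),\tilde w-w_{n+1}\rangle\\&\le\langle\nabla f(w_n),\tilde w_m-w_n\rangle+\|L\|^2\big(\gamma R_n^2+\gamma'R_n\tilde R_m\big).\end{aligned}$$
Adding the symmetric inequality and using monotonicity of $\nabla f$, we get
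$$\frac{d}{dt}\|w-\tilde w\|^2\le4\|L\|^2(\gamma+\gamma')\big(R_n^2+\tilde R_m^2\big).$$
Since $\gamma_0\|L\|^2\le1$, we also have
$$\|w_2-\tilde w_2\|^2\le|\gamma-\gamma'|^2\|L\|^4d^2\le(\gamma+\gamma')\|L\|^2d^2 .$$
Integration and weak lower semicontinuity of the norm prove (i).

(ii) The scheme is symmetric in its two blocks, so we may assume that $p>2$ or that $E_1$ is not a Hilbert space. The $y$-block will serve as the clock, while the $x$-block follows one of the two tracks.

*Step 1: the $x$-block.* There is a plane $V\subset E_1^*$ for which $J_V$ is not linear. For $p>2$ any plane will do, by homogeneity. For $p=2$, take a plane in which the parallelogram law fails. Let $P:E_1\to Z=V^*$ be given by $\langle\xi,Px\rangle=\langle\xi,x\rangle$. Then $PJ^*\xi=J_V\xi$ for $\xi\in V$.

Fix a unit vector $\zeta\in V$ and the words of Lemma 2.3. Choose $\Lambda$ so that all points visited by these words have norm at most $\Lambda-1$, and put $v=\Lambda\zeta$. Since $\dim E_1\ge3$, we can choose a unit functional $\beta_0\notin V$ close to $\zeta$, and $\nu\in(0,\frac14)$, such that
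$$\langle\beta_0,J^*\xi\rangle>(\Lambda+\tfrac12)^{q-1}\quad\text{for all }\xi\in E_1^*\text{ with }\|\xi-(\Lambda+1)\zeta\|\le2\nu.\tag{3.1}$$
With $r$ as in Section 2, set
$$C=\big\{x:\langle\beta_0,x\rangle\le((\Lambda+\tfrac12)r)^{q-1}\big\},\qquad x_1=0.$$
Thus $C$ contains every $x$ with $\|Jx\|\le(\Lambda+\frac12)r$.

*Step 2: the clock.* Take any plane $W\subset E_2^*$. The map $J_W^{-1}$ induces a homeomorphism from the circle of directions of $W^*$ onto that of $W$. As a monotone function of the angle, it has a finite derivative at some direction. Let $\beta_2\in W$ be the unit vector in the image direction, and put $y_1=J^*\beta_2$ and $Q=E_2$. Choose $\beta_1\in W$ with $\langle\beta_1,y_1\rangle=0$ and $\|\beta_1\|=3$. Define
$$\kappa(\theta)=\frac{\langle\beta_1,J^*(\theta\beta_1+\beta_2)\rangle}{\langle\beta_2,J^*(\theta\beta_1+\beta_2)\rangle}.$$
On a small interval $[0,\theta_0]$ this function is continuous and injective. It is positive for $\theta>0$, by strict monotonicity of $J^*$, so it is strictly increasing. The choice of $\beta_2$ gives $\theta=O(\kappa(\theta))$, and $J^*$ is $(q-1)$-Hölder. Hence (2.4) holds. Let $G$ be the corresponding potential.

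*Step 3: the space $E_3$.* On $Z\times\mathbb R^2$ put
$$\rho(u,s)=\sqrt{(u-s)^2+s^2},\qquad N_0(z,u,s)=\big(|z|^p+\rho(u,s)^p\big)^{1/p}.$$
Take a smooth $\varphi:Z\to[0,1]$ supported in $\mathbb D$ and equal to $1$ for $|z|\le\frac12$. Define
$$N_1(z,u,s)=N_0(z,u,s)+\sqrt2\,|s|\,\varphi(z/s)\,G(z/s,u/s),$$
with $N_1=N_0$ when $s=0$. We check that $N_1$ is a smooth norm for large $k_0$.

The function $N_0(z,t,1)$ is $C^2$, and it is the $\ell_p$-norm of $(|z|,\rho(t,1))$. For $z\neq0$, the chain rule writes its second derivative as three nonnegative terms. They come from the curvatures of the $\ell_p$-norm, of $|z|$, and of $\rho(\cdot,1)$. On $\mathbb D\times[-1,1]$ the third term is at least $c\dot t^2$ for some $c>0$. If $\dot t=0$ and $\dot z\ne0$, one of the first two terms is positive. So the Hessian dominates $c\dot t^2$ on this set, and is uniformly positive definite on the part where $|z|\ge\frac12$.

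Derivatives of $\varphi$ occur only in that part. By (2.6), the $C^1$ function $N_1(z,t,1)$ therefore has nonnegative Hessian off $t=0$, and so is convex. Its perspective is convex on $s>0$. Moreover $N_1$ is even, and it equals $N_0$ near each nonzero point with $s=0$. Hence $N_1$ is convex along all lines missing the origin, and by continuity along all lines. It is thus a norm, and it is $C^1$ off the origin.

Give $E_3=Z\times\mathbb R^2$ the norm $(N_0^p+N_1^p)^{1/p}$. It is smooth, hence uniformly smooth. Clarkson's inequality
$$N_0\big(\tfrac{e+e'}2\big)^p+N_0\big(\tfrac{e-e'}2\big)^p\le\tfrac12\big(N_0(e)^p+N_0(e')^p\big)$$
and convexity of $N_1^p$ show that it is $p$-uniformly convex. Its duality mapping is $\nabla f$, where now $f=(N_0^p+N_1^p)/p$. Define
$$Ax=(Px,0,0),\qquad By=-\big(0,\langle\beta_1,y\rangle,\langle\beta_2,y\rangle\big).$$
Then $(0,0)\in\Omega$.

*Step 4: following a track.* Write $Ax_n-By_n=(z_n,u_n,s_n)$. Projection onto $C$ subtracts a nonnegative multiple of $\beta_0$ in the dual space. Hence
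$$Jx_n=\xi_n-\mu_n\beta_0,\qquad Jy_n=\eta_n^1\beta_1+\eta_n^2\beta_2,$$
where $\xi_n\in V$, $0=\mu_1\le\mu_2\le\cdots$, and
$$\xi_{n+1}=\xi_n-\gamma\nabla_zf(z_n,u_n,s_n),\qquad\eta_{n+1}=\eta_n-\gamma\nabla_{(u,s)}f(z_n,u_n,s_n).$$
By Lemma 2.1 the orbit converges in norm. We call the orbit obtained with $C$ replaced by $E_1$ the *free orbit*. It satisfies the same formulas with $\mu_n=0$.

Let $\gamma\in\Gamma_k$ with $k>k_0$. Put $\theta_n=\eta_n^1/\eta_n^2$, so that $t_n=\kappa(\theta_n)=u_n/s_n$ near the initial point. Consider either orbit, and suppose that for a small constant $c_0\in(0,\nu]$
$$\mu_n\le c_0r\ \text{ for all }n,\qquad\mu_n=0\ \text{ until }t_n\text{ enters the last window}.\tag{3.2}$$

By (2.6), $\nabla f=\nabla(2N_0^p/p)+o(1)$ near $(0,0,1)$. At that point the $(u,s)$-part of $\nabla(2N_0^p/p)$ is $2^{p/2}(-1,2)$. So in a fixed neighbourhood of the initial value of $(\xi,\eta)$, each step has length $O(\gamma)$ and increases $\theta$ by at least $\gamma$. Since $\kappa^{-1}(a)=o(1)$, there is a first $N$ with $t_N\ge a$, and $N\gamma=o(1)$. Up to time $N$ the orbit is therefore within $o(1)$ of its initial point. For $n<N$ this gives
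$$\theta_{n+1}-\theta_n=\big(2^{p/2}+o(1)\big)\gamma,$$
$$\nabla_zf(z_n,u_n,s_n)=\big(2^{p/2}+o(1)\big)\nabla_zG(z_n/s_n,t_n)+O(|z_n|^{p-1}).$$
Here $|z_n|^{p-1}=O(\|\xi_n\|+\mu_n)$. Hölder continuity of $J^*$ also gives
$$\|z_n/s_n-J_V\xi_n\|\le o(1)\|\xi_n\|^{q-1}+O(\mu_n^{q-1}).$$
The implied constants do not depend on $k_0$. Choose $K$ large, then $\delta$ from Lemma 2.4, then $c_0$ small, and finally $k_0$ large. Lemma 2.4 applies with $m=n$ and $\hat z_n=z_n/s_n$. Thus (3.2) implies (2.8). In particular, (2.8) holds for the free orbit.

*Step 5: even $k$.* The free orbit follows $X^0$, so $\|\xi_n\|\le(\Lambda+\nu)r$ for $n\le N$. We show that this bound persists when $k$ is large.

The point $\eta_N$ lies in the cone
$$\mathcal R=\{\eta:\ \eta^2\ge0,\ \eta^1\ge\kappa^{-1}(a)\,\eta^2\}.$$
For $\eta\in\mathcal R$, the corresponding $(u,s)$ lies outside the region $0<u/s<a$. Hence $\nabla f=\nabla(2N_0^p/p)$ there, and the two blocks decouple:
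$$\eta_{n+1}=\eta_n+2\gamma\rho(u_n,s_n)^{p-2}(s_n-u_n,\ u_n-2s_n),\qquad\xi_{n+1}=\xi_n-2\gamma\nabla\big(\tfrac1p|\cdot|^p\big)(z_n).$$

The vector field in the first formula is continuous and positively homogeneous of degree one in $\eta$. It points strictly into $\mathcal R$ on both boundary rays. On the ray near $(0,1)$, its direction is close to $(1,-2)$. At $\eta=(1,0)$ we have $u=3^q$ and $|s|\le3^{q-1}$, so its second component is positive. By compactness and homogeneity, $\mathcal R$ is invariant for small $\gamma$.

For such $\gamma$ and $n\ge N$, inequality (2.2) gives
$$\|\xi_{n+1}\|^q\le\|\xi_n\|^q-\big(2q\gamma-O(\gamma^q)\big)|z_n|^p\le\|\xi_n\|^q .$$
So the free orbit never leaves $C$, and it is the actual orbit. Its limit $x$ satisfies $Jx\in V$ and $Px=0$. Hence $\|x\|^p=\langle Jx,x\rangle=0$.

*Step 6: odd $k$.* Before the last window the free orbit satisfies $\|\xi_n\|\le\Lambda r$, so the actual orbit agrees with it there. Suppose that $\mu_n\le c_0r$ for all $n$. Then (3.2) holds, and (2.8) gives
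$$\|Jx_N-(\Lambda+1)r\zeta\|\le2\nu r .$$
By (3.1) this means $x_N\notin C$, which is impossible. Therefore $\mu_n>c_0r$ eventually, and the limit satisfies
$$\|Jx\|\ge c_0r\operatorname{dist}(\beta_0,V)>0 .$$

The first component of $S(\gamma)$ is thus zero on $\Gamma_k$ for large even $k$, and bounded away from zero on $\Gamma_k$ for odd $k>k_0$. All the $JS(\gamma)$ lie in a bounded subset of one finite-dimensional space, so the $S(\gamma)$ form a relatively compact set. Hence $S(\gamma)$ has two distinct norm cluster points as $\gamma\to0$, and no weak limit. ∎

## 4. Application to the split feasibility problem

For $E_2=E_3$ and $B=I$, the scheme (1.2) is the split feasibility method of [3, Theorem 4.1] with identity fixed point mappings. If also $Q=\{0\}$ and $y_1=0$, it coincides with the Bregman CQ iteration of [14] with a constant step. The next example uses only standard norms.

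**Theorem 4.1.** *Let $p>2$, $E_1=\ell_p^4$, $E_2=E_3=\mathbb R$, $B=I$, $Q=\{0\}$ and $y_1=0$. Let $A$ be the fourth coordinate functional. There are a closed convex set $C$, a point $x_1\in C$, and intervals $\Gamma_k$ shrinking to $0$, whose endpoint ratios tend to infinity, with the following properties.*

(i) *$\Omega$ is a nondegenerate segment, and $S((0,\varepsilon))=\Omega$ for every $\varepsilon\in(0,\gamma_0]$.*

(ii) *For large even $k$ and $\gamma\in\Gamma_k$, the orbit converges linearly to one endpoint of $\Omega$.*

(iii) *For large odd $k$ and $\gamma\in\Gamma_k$, the orbit converges to the other endpoint. The residuals $|Ax_n|$ are nonincreasing, and $\sum_n|Ax_n|^s=\infty$ for every $s\in(0,p)$.*

*Proof.* Use Section 2 with $V=\ell_q^2$, the standard Euclidean norm on $Z=\ell_p^2$, and
$$\zeta=(1,0),\qquad v=-\tfrac12\zeta,\qquad\nu=\tfrac18,\qquad\kappa(\theta)=1-(1-\theta)^{q-1}\quad(0\le\theta\le\tfrac12).$$
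Put $b=(r/4)^{q-1}$. Let $\psi(d)=e^{-1/d}$ for $d>0$ and $\psi(d)=0$ otherwise. This function is convex on $(-\infty,\frac12)$. Write $x=(z,u,h)$ with $z=(z^1,z^2)$, and define
$$F(z,u)=\max\Big\{\tfrac13(u^2-u)+G(z,1+u),\ -z^1,\ |z^2|,\ \psi(z^1-b)\Big\}.$$
By (2.6), for large $k_0$ the function $F$ is convex near the box $\mathcal B=[-\frac14,\frac14]^2\times[-2,0]$. Set
$$C=\{(z,u,h):(z,u)\in\mathcal B,\ h\ge F(z,u)\},\qquad x_1=(0,0,-1,\tfrac23).$$
The solutions are the points $x=(z^1,0,0,0)$ with $0\le z^1\le b$, paired with $y=0$.

Let $j(s)=|s|^{p-2}s$, and let $\mathcal N_{\mathcal B}$ be the normal cone of $\mathcal B$. The optimality conditions for the projection are
$$j(h_{n+1})=(1-\gamma)j(h_n)+\mu_n,$$
$$J(z_n,u_n)-J(z_{n+1},u_{n+1})\in(\mu_n\partial F+\mathcal N_{\mathcal B})(z_{n+1},u_{n+1}),\tag{4.1}$$
where $\mu_n\ge0$, and $\mu_n=0$ unless $h_{n+1}=F(z_{n+1},u_{n+1})$.

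Suppose that $h_n=F(z_n,u_n)>0$, as is true for $n=1$. If $\mu_n=0$, then $(z,u)$ would not move while $h$ would decrease, and the new point would lie outside $C$. So $\mu_n>0$, and $h_{n+1}=F(z_{n+1},u_{n+1})>0$ because $\gamma\le\gamma_0<1$. Pairing (4.1) with $(z_n,u_n)-(z_{n+1},u_{n+1})$ gives $h_{n+1}\le h_n$. Consequently, for all $n$,
$$0<\mu_n\le\min\{\gamma,\,h_{n+1}^{p-1}\}.\tag{4.2}$$
Every subgradient of $F$ on $\mathcal B$ has nonpositive $u$-component, so $u_n$ is nondecreasing. It tends to $0$ by Lemma 2.1.

*Selection of a track.* Let $\gamma\in\Gamma_k$ with $k>k_0$. Put $\theta_n=1+j(u_n)$ and $t_n=1+u_n$, and let $N$ be the first index with $t_N\ge a$. By (4.1) and (4.2), $\theta_{n+1}-\theta_n=O(\gamma)$. Hence $t_n=\kappa(\theta_n)=o(1)$ for $n\le N$, and only the first entry of the maximum is active at these iterates. It follows that $\theta_{n+1}-\theta_n=(1+o(1))\mu_n$ for $n<N$, so $\sum_{n<N}\mu_n=o(1)$. Reading (4.1) coordinatewise then shows that $z_n=o(1)$ for $n\le N$. The box constraints are thus inactive, and $\xi_n=Jz_n$ satisfies
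$$\xi_{n+1}=\xi_n-\mu_n\nabla_zG(z_{n+1},t_{n+1})\qquad(n<N).$$

It remains to bound $\theta_2$ from below. Perform the first step with $C$ replaced by the larger set $\{h\ge\frac13(u^2-u)\}$. The resulting point has $z=0$ and satisfies
$$h=\tfrac13(u^2-u),\qquad j(h)=(1-\gamma)j(\tfrac23)+\mu,\qquad1+j(u)=\tfrac13\mu(1-2u).$$
The implicit function theorem at $(u,\mu,\gamma)=(-1,0,0)$ gives $1+j(u)\sim c\gamma$ as $\gamma\to0$, with $c=c(p)>0$. For $K$ large, (2.7) shows that $G(0,1+u)=0$. This point therefore belongs to $C$ and equals $x_2$. Hence $\theta_2\ge\gamma/K$.

Lemma 2.4 now applies with $m=n+1$, $\hat z_n=z_{n+1}$ and $e_n=0$. The two tracks end at $\mp\frac r2\zeta$. We obtain $z_N^1<0$ for even $k$, and $b<z_N^1<\frac14$ for odd $k$.

For $n\ge N$ the gradient of $G$ vanishes at the iterates. The first component of a subgradient of $F$ is then nonpositive if $z^1\le b$, and lies in $[0,\psi'(z^1-b)]$ if $z^1>0$. By (4.1),
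$$z_n^1\le0\ \Rightarrow\ z_{n+1}^1\le0,\qquad z_n^1>b\ \Rightarrow\ b<z_{n+1}^1\le z_n^1 .$$
The limit is a solution. It is therefore $0$ for even $k$, and $(b,0,0,0)$ for odd $k$. Continuity of $S$ and the intermediate value theorem give (i).

*Rates.* For even $k$ and $n\ge N$ we have $h_n\ge\max\{|z_n^1|,|z_n^2|,|u_n|/3\}$, so $\|x_n\|\le6h_n$. Inequality (2.3) at the solution $0$ gives
$$\|x_{n+1}\|^p\le\Big(1-\frac{q\gamma}{2\cdot6^p}\Big)\|x_n\|^p,$$
which proves (ii).

For odd $k$ and $n\ge N$, the numbers $d_n=z_n^1-b$ are positive and decrease to zero. By (4.1) and (4.2),
$$(p-1)b^{p-2}(d_n-d_{n+1})\le h_{n+1}^{p-1}\psi'(d_{n+1}).$$
For each $\sigma\in(0,1)$ there is $c_\sigma$ such that $\psi'(d)\le c_\sigma d\,\psi(d)^{1-\sigma}$ on $(0,\frac14]$. Since $\psi(d_{n+1})\le h_{n+1}$,
$$\log\frac{d_n}{d_{n+1}}\le\frac{d_n-d_{n+1}}{d_{n+1}}\le\frac{c_\sigma}{(p-1)b^{p-2}}\,h_{n+1}^{p-\sigma}.$$
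The left-hand sides have infinite sum. Hence $\sum_nh_n^{p-\sigma}=\infty$, which proves (iii). ∎

**Remark 4.2.** Let $n(\gamma,\varepsilon)$ be the first index at which $\|Ax_n-By_n\|\le\varepsilon$. By (2.3), every consistent problem satisfies $n(\gamma,\varepsilon)=O(\varepsilon^{-p})$ for fixed $\gamma\le\gamma_0$. In Theorem 4.1, take a large odd $k$. For $\gamma\in\Gamma_k$, the count is not $O(\varepsilon^{-s})$ for any $s<p$. For each of the smaller steps $\gamma'\in\Gamma_{k+1}$, it is $O(\log(1/\varepsilon))$, with a constant depending on $\gamma'$. In particular,
$$\liminf_{\varepsilon\to0}\frac{n(\gamma',\varepsilon)}{n(\gamma,\varepsilon)}=0 .$$
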